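# LOCAL SOLUTIONS OF SAMPLE AVERAGE APPROXIMATIONS IN OPTIMIZATION OVER A PARETO SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a real function is minimized over the Pareto set of a strictly convex stochastic multi-objective problem, the global solutions of the Sample Average Approximation with $N$ samples (SAA-N) are known to be consistent. We ask whether its local solutions are consistent too. We consider $r$ strongly convex objectives on $\mathbb R^n$, each the sum of a smooth term and a simple recourse term whose data satisfy density bounds. The true Pareto set is assumed to be interior to the feasible set and to satisfy a standard rank condition.

In the decision space the answer is negative. Suppose that $2\le r\le n$ and that the recourse acts in all directions. Then, for almost every linear perturbation of a $C^1$ objective, the SAA-N local solutions converge almost surely to the *whole* Pareto set in the Hausdorff-Pompeiu distance. Counted at resolution $1/N$, their number has exact order $N^{r-1}$. Minimizers on balls of radius $\rho_N$ still fill the Pareto set if $N\rho_N/\log N\to0$, but accumulate only at stationary points if $N\rho_N/\log N\to\infty$.

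In the outcome space, local solutions accumulate only at stationary points when $r=2$. For $r\ge3$, non-stationary limits are confined to the boundary faces of the Pareto set, and an example with $r=3$ shows that they occur.

**Keywords:** Optimization over a Pareto Set, Sample Average Approximation, Local Solutions, Simple Recourse, Random Hyperplanes.

**AMS:** 90C29, 90C15, 90C26, 60D05.

## 1. Introduction

A feasible point of a multi-objective problem is a *Pareto solution* if no other feasible point is at least as good for every objective and better for one. A classical way of selecting one such solution is to minimize a further real function over the Pareto set (see [11, 1] and the survey [18]). This problem is nonconvex even when all the data are convex, so it is often treated by local methods.

When the objectives are expectations, they are usually replaced by sample averages. Fliege and Xu [7] studied this approximation for the multi-objective problem itself. Bonnel and Collonge [2] introduced it for optimization over the Pareto set, both in the decision space and in the outcome space. For strictly convex objectives they proved that the SAA-N Pareto sets converge almost surely in the Hausdorff-Pompeiu distance. They deduced that cluster points of SAA-N *global* solutions are true solutions.

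This leaves a natural question: **where do the local solutions of the SAA-N problems go?** Hausdorff convergence gives no information, since a set close to a smooth surface may be jagged at small scales.

Several results suggest that they should approach stationary points. This is the case for weakly convex losses on a fixed convex set [4]. Consistency of stationary points is also known for Pareto stationarity [10] and, under regularity assumptions, for programs with equilibrium constraints [17].

Two recent negative results are the closest to ours. Tian and Royset [15, Corollary 3] construct a random Lipschitz function of one variable with SAA local minimizers converging to a non-stationary point. Their mechanism is a failure of the uniform law of large numbers for subdifferentials. Wang, Díaz and Jiang [16] exhibit a nonsmooth empirical risk whose expected number of spurious local minimizers grows at least polynomially. The minimizers they construct approach saddle points of the true risk, which are stationary.

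We show that optimization over a Pareto set can fail more completely, for a standard class of integrands. Our objectives are strongly convex with a simple recourse term, their expectations are $C^2$, and their subdifferentials obey the uniform law. The true problem may have a single stationary point. Even so, with probability one, *every* Pareto solution may be a limit of SAA-N local solutions. We also find the order of the search radius which restores consistency. It is $\log N/N$, far below the sampling scale $N^{-1/2}$, and it arises in the same way as the window length in the Erdős-Rényi law [6].

The plan is as follows. Section 2 states the problems and the assumptions (density bounds, interiority and a rank condition), which are in force throughout. Section 3 collects preliminary facts.

Section 4 deals with the **decision space**. Theorem 4.1 gives a first-order condition under which polynomially many local solutions appear near a given Pareto solution, provided the recourse acts in all directions. Corollary 4.1 deduces that they then fill the Pareto set for a generic objective when $r\le n$. Theorem 4.2 gives consistency for radii much larger than $\log N/N$.

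Section 5 deals with the **outcome space**, where non-stationary limits require at least three objectives and a vanishing weight. Section 6 gives a planar example.

## 2. Problem Statement

Let $n,r\ge2$ and let $S\subset\mathbb R^n$ be compact and convex. Let $\xi=(\zeta,b)$ be a random vector with $b$ real. The objectives are

$$F^j(x,\xi)=h^j(x,\zeta)+q^j\,|\langle a,x\rangle-b|,\qquad j=1,\dots,r,$$

where the unit vector $a\in\mathbb R^n$, the vector $q\in\mathbb R^r_+$ and $h^j(x,\cdot)$ are measurable functions of $\zeta$. Unequal penalties for shortage and surplus reduce to this form, up to a term which is independent of $x$ and does not affect the Pareto sets.

Let $\xi_i=(\zeta_i,b_i)$, $i\geq1$, be independent copies of $\xi$, with corresponding $a_i$ and $q_i$. Put

$$g(x)=\mathbb E[F(x,\xi)],\qquad \hat F_N(x)=\frac1N\sum_{i=1}^NF(x,\xi_i),$$

and let $E$ and $E_N$ be the Pareto sets of $g$ and $\hat F_N$ on $S$. The **true problem** is $\min_{E}G$ and the **SAA-N problem** is $\min_{E_N}G_N$. As in [2], there are two cases:

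$$(D)\qquad G(x)=\mathbb E[F^0(x,\xi)],\qquad G_N(x)=\frac1N\sum_{i=1}^NF^0(x,\xi_i),$$

$$(O)\qquad G=f\circ g,\qquad G_N=f\circ\hat F_N .$$

We assume the following for some constant $K\ge1$ and some open convex neighborhood $S'$ of $S$.

$(H_1)$ Each $h^j(\cdot,\zeta)$ is $C^2$ on $S'$, with $K^{-1}I\preceq\nabla^2h^j\preceq KI$. Moreover $|h^j|$, $\|\nabla h^j\|$ and $q^j$ are at most $K$.

$(H_2)$ The variable $b$ is integrable. Given $\zeta$, it has a continuous density $\varphi(\cdot\,|\zeta)\le K$, with $\varphi(t|\zeta)\ge1/K$ for $|t|\le\max_{x\in S}\|x\|$.

$(H_3)$ The law of $a$ has a bounded density on the unit sphere.

By dominated convergence $g$ is $C^2$, with $\nabla^2g^j(x)=\mathbb E[\nabla^2h^j(x,\zeta)+2q^j\varphi(\langle a,x\rangle|\zeta)\,aa^T]$. Let $A(x)$ be the $n\times r$ matrix with columns $\nabla g^j(x)$.

$(H_4)$ $E\subset\operatorname{int}S$, and $A(x)$ has rank $r-1$ for every $x\in E$.

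$(H_5)$ In case $(D)$, $F^0(\cdot,\xi)$ is $C^1$ on $S'$ and $|F^0|+\|\nabla F^0\|$ is dominated by an integrable function of $\xi$. In case $(O)$, $f:\mathbb R^r\to\mathbb R$ is $C^1$.

The rank condition is the usual one under which $E$ is a curved simplex [8]. Our assumptions imply those of [2], so the global solutions in case $(D)$ are consistent.

**Definition 2.1.** For $\rho>0$, let $\Sigma_N(\rho)$ be the set of $x\in E_N$ which minimize $G_N$ over $E_N\cap B(x,\rho)$, where $B(x,\rho)$ is the closed ball. The set of *SAA-N local solutions* is $\Sigma_N=\bigcup_{\rho>0}\Sigma_N(\rho)$. For $U\subset\mathbb R^n$, let $\nu_N(U,\rho)$ be the largest number of points of $\Sigma_N(\rho)\cap U$ with mutual distances at least $\rho$.

## 3. Preliminaries

We write $\mathbb H$ for the Hausdorff-Pompeiu distance. The letters $c,C$ denote positive deterministic constants, independent of $N$, which may change from line to line.

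We use the inequalities of Hoeffding, Bernstein and Chernoff [3]. The last one says that a sum of independent indicators with mean at least $m$ is below $m/2$ with probability at most $e^{-m/8}$. If the mean is at most $m$, the sum exceeds $2m$ with probability at most $e^{-m/3}$. Also, a binomial variable with mean $m$ is at least an integer $s$ with probability at most $m^s$.

Let $\Delta=\{\lambda\in\mathbb R^r_+:\sum_j\lambda_j=1\}$ be the set of *weights*. Let $x(\lambda)$ and $x_N(\lambda)$ minimize $\langle\lambda,g\rangle$ and $\langle\lambda,\hat F_N\rangle$ on $S$. Both functions are strongly convex with modulus $1/K$. By the scalarization theorem for convex problems [5], Pareto and weakly Pareto solutions therefore coincide, and

$$E=x(\Delta),\qquad E_N=x_N(\Delta).$$

Let $\Pi_i=\{x:\langle a_i,x\rangle=b_i\}$. A vector $\sigma\in[-1,1]^N$ is *admissible at $x$* if $\sigma_i=\operatorname{sign}(\langle a_i,x\rangle-b_i)$ whenever $x\notin\Pi_i$. Let $A_N(x,\sigma)$ be the matrix with columns

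$$\frac1N\sum_{i=1}^N\big(\nabla h^j(x,\zeta_i)+q_i^j\sigma_ia_i\big),\qquad j=1,\dots,r. \tag{1}$$

The subdifferential of $\langle\lambda,\hat F_N\rangle$ at $x$ consists of the vectors $A_N(x,\sigma)\lambda$ with $\sigma$ admissible. So, if $x_N(\lambda)\in\operatorname{int}S$, there is an admissible $\sigma$ such that $A=A_N(x_N(\lambda),\sigma)$ satisfies $A\lambda=0$. We call such a matrix a *certificate* of $\lambda$.

**Lemma 3.1.** *The maps $x(\cdot)$ and $x_N(\cdot)$ are Lipschitz with a deterministic constant $\Lambda$ independent of $N$. There is $\eta>0$ such that*

$$\|Av\|\ge\eta\|v\|\quad\text{whenever }\textstyle\sum_jv_j=0\text{ and }\|A-A(x)\|\le\eta\text{ for some }x\in E. \tag{2}$$

*Moreover, $\|x(\lambda)-x(\mu)\|\ge c\|\lambda-\mu\|$ for all $\lambda,\mu\in\Delta$.*

*Proof.* Put $x=x_N(\lambda)$ and $x'=x_N(\mu)$. Adding the two strong convexity inequalities gives

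$$K^{-1}\|x'-x\|^2\le\langle\lambda-\mu,\hat F_N(x')-\hat F_N(x)\rangle\le2K\sqrt r\,\|\lambda-\mu\|\,\|x'-x\|.$$

The same argument applies to $g$.

By $(H_4)$, the kernel of $A(x(\lambda))$ is $\mathbb R\lambda$, which meets $\{\sum_jv_j=0\}$ only at $0$. Compactness gives (2). Finally,

$$\eta\|\mu-\lambda\|\le\|A(x(\lambda))\mu\|=\big\|\big(A(x(\lambda))-A(x(\mu))\big)\mu\big\|\le C\|x(\lambda)-x(\mu)\|.\qquad\square$$

Fix a compact convex neighborhood $S_0\subset\operatorname{int}S$ of $E$.

**Lemma 3.2.** *Almost surely:*

1. *$\hat F_N\to g$ uniformly on $S$, and $x_N(\cdot)\to x(\cdot)$ uniformly on $\Delta$;*
2. *$A_N(x,\sigma)\to A(x)$ uniformly over $x\in S_0$ and admissible $\sigma$;*
3. *the Lipschitz constants of $\hat F_N-g$ and $G_N-G$ on $S_0$ tend to zero;*
4. *no point lies on more than $n$ of the hyperplanes $\Pi_i$.*

*Proof.* The uniform law of large numbers holds for continuous, integrably dominated random functions on a compact set [14, Theorem 7.48]. Together with strong convexity, it gives 1.

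By [12, Theorem 24.5], if finite convex functions converge pointwise on an open convex set to a differentiable function, then their subgradients at points $x_N\to x$ of that set converge to the gradient at $x$. The columns (1) are subgradients of the $\hat F_N^j$, so 2 follows by compactness.

Integrating 2 along segments gives 3 for $\hat F_N-g$. For $G_N-G$, use the chain rule along segments in case $(O)$, and the uniform law for $\nabla F^0$ in case $(D)$.

Any $n+1$ vectors $a_i$ satisfy a nontrivial linear relation. If their hyperplanes have a common point, the $b_i$ satisfy the same relation, which has probability zero by $(H_2)$. This proves 4. $\square$

In particular, almost surely every weight has a certificate once $N$ is large.

**Definition 3.1.** Let $x^*=x(\lambda^*)$ and $Q=\sum_j\lambda^*_j\nabla^2g^j(x^*)$. For $\mu\in\Delta$, the right derivative of $t\mapsto x(\lambda^*+t(\mu-\lambda^*))$ at $0$ is $d(\mu)=-Q^{-1}A(x^*)\mu$. We call $x^*$ *stationary* if $\langle\nabla G(x^*),d(\mu)\rangle\ge0$ for all $\mu\in\Delta$.

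This is the preference stationarity of Roy, So and Ma [13]. Every true local solution is stationary.

**Definition 3.2.** A weight $\lambda$ is *rough* if $\mathbb P(a\in O,\ \langle\lambda,q\rangle>0)>0$ for every nonempty open subset $O$ of the unit sphere.

Roughness expresses that the recourse acts in all directions. If $a$ has full support and one $q^j$ is almost surely positive, then every weight with positive components is rough.

## 4. Results in the decision space $\mathbb R^n$

The two theorems of this section use $G_N$ only through Lemma 3.2, so they hold in both cases $(D)$ and $(O)$.

**Theorem 4.1.** *Let $\lambda^*$ be a rough weight with exactly $k+1\ge2$ positive components, and let $x^*=x(\lambda^*)$. Suppose that*

$$\nabla G(x^*)\notin A(x^*)\,\mathbb R^r_+. \tag{3}$$

*Then there are constants $\gamma,c_0>0$, and for each neighborhood $U$ of $x^*$ a constant $c_U>0$, with the following property. If a deterministic sequence satisfies $1\le L_N\le c_0\log N$ for large $N$, then almost surely, for all large $N$,*

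$$\nu_N(U,L_N/N)\ \ge\ c_U\,e^{-\gamma L_N}N^k.$$

When all components of $\lambda^*$ are positive, the cone in (3) is the span of the $\nabla g^j(x^*)$. In that form the condition appears in [13, Proposition 3], which shows that gradients alone can never rule out optimality at such a point.

The idea of the proof is that the SAA-N Pareto set cannot cross a tight bundle of hyperplanes $\Pi_i$ with suitable normals. A family of $n$ such bundles confines it locally to a cone on which $G_N$ increases. We first fix the constants, then prove a geometric lemma and a probabilistic lemma.

Put $e=\nabla G(x^*)$ and $A_*=A(x^*)$. By (3) and Farkas' lemma, $e\ne0$ and there is $w$ with

$$A_*^Tw\ge0,\qquad\langle e,w\rangle=-4\|e\|.$$

Choose distinct unit vectors $u_1,\dots,u_n$ close to $-e/\|e\|$ such that $\langle u_l,w\rangle\ge3$ and the convex cone they generate contains a ball $B(-e,\beta)$ with $\beta>0$.

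For $v\neq0$, write $-e+\beta v/\|v\|=\sum_l\theta_lu_l$ with $\theta_l\ge0$. Pairing with $w$ gives $\sum_l\theta_l\le C_0:=(\|e\|+\beta)\|w\|/3$. Pairing with $v$ then shows that, for $t\ge0$,

$$\max_l\langle u_l,v\rangle\le t\quad\Longrightarrow\quad\langle e,v\rangle\ge\beta\|v\|-C_0t. \tag{4}$$

Fix $\varepsilon\in(0,1)$ such that the balls $B(u_l,\varepsilon)$ are disjoint, $\varepsilon\|w\|\le1$ and $16C_0\varepsilon<\beta$. An index $i$ has *class $l$* if

$$\|a_i-u_l\|<\varepsilon\quad\text{and}\quad\langle\lambda^*,q_i\rangle\ge2\kappa.$$

Here $\kappa>0$ is chosen, by roughness, so that every class has positive probability. An index of any class satisfies $\langle a_i,w\rangle\ge2$.

Write $L=L_N$, suppose that $1\le L\le\log N$, and set

$$\rho=\frac{2L}N,\qquad n_0=11n+20,\qquad C_1=K(1+n_0)(\|w\|+1),\qquad W=\Big\lfloor\frac{C_1L}\kappa\Big\rfloor+1.$$

**Definition 4.1.** A *wall of class $l$ at $x$* is a hyperplane $\Pi_i$ such that $i$ has class $l$ and $0<b_i-\langle a_i,x\rangle\le\varepsilon\rho$. A weight $\lambda$ is *trapped* if the hyperplanes $\Pi_i$, $i\le N$, which meet $B(x_N(\lambda),\rho)$ consist of $W$ walls of each class at $x_N(\lambda)$ and at most $n_0$ others.

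Let $\Delta^*$ be the set of weights with the same support as $\lambda^*$. It is relatively open in an affine space of dimension $k$.

**Lemma 4.1.** *There are a neighborhood $V_0$ of $\lambda^*$ in $\Delta^*$ and a constant $C_2$ such that, almost surely for all large $N$, every trapped $\lambda\in V_0$ satisfies:*

*(a) if $\mu\in\Delta$ and $\|x_N(\mu)-x_N(\lambda)\|\le\rho$, then $\|\mu-\lambda\|\le C_2\rho$;*

*(b) some point of $\Sigma_N(\rho/2)$ lies within $\rho/4$ of $x_N(\lambda)$.*

*Proof.* Put $x=x_N(\lambda)$ and let $x'=x_N(\mu)\in B(x,\rho)$. Let $A=A_N(x,\sigma)$ and $A'=A_N(x',\sigma')$ be certificates of $\lambda$ and $\mu$. By Lemma 3.2, taking $V_0$ small and $N$ large makes $A$ as close to $A_*$ as we wish, and ensures that

$$G_N(x')-G_N(x)\ge\langle e,x'-x\rangle-\tfrac\beta2\|x'-x\|. \tag{5}$$

If $\Pi_i$ misses $B(x,\rho)$, then $\sigma_i'=\sigma_i$. The $nW$ walls have $\sigma_i=-1$. Hence (1) gives

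$$A'\mu-A\mu=\frac1N\sum_{\text{walls}}(\sigma_i'+1)\langle\mu,q_i\rangle a_i+v,\qquad\|v\|\le K\rho+\frac{2Kn_0}N\le K(1+n_0)\rho. \tag{6}$$

Since $W\le CL$, this vector has norm at most $C\rho$. As $A\lambda=A'\mu=0$, it equals $-A(\mu-\lambda)$, so (2) gives (a). Shrinking $V_0$ and taking $N$ large, we may therefore assume that $\langle\mu,q_i\rangle\ge\kappa$ for every wall.

Next we adapt $w$ to the matrix $A$. Superscripts denote columns. The terms of the sum $\sum_j\lambda_j^*\langle A_*^j,w\rangle=0$ are nonnegative, so $\langle A_*^j,w\rangle=0$ on the support of $\lambda^*$. Fix $j_0$ in this support. The columns $A_*^j$ with $j\ne j_0$ are independent by $(H_4)$. So, for $A$ near $A_*$, there is $\tilde w$ with

$$\|\tilde w-w\|\le1,\qquad\langle A^j,\tilde w\rangle=\langle A_*^j,w\rangle\quad(j\ne j_0).$$

Since $A\lambda=0$ and $\lambda\in\Delta^*$, we also get $\langle A^{j_0},\tilde w\rangle=0$. Thus $\langle A\mu,\tilde w\rangle\ge0$. Moreover $\langle a_i,\tilde w\rangle\ge1$ for every wall.

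Pairing (6) with $\tilde w$ now gives

$$\frac\kappa N\sum_{\text{walls}}(\sigma_i'+1)\le C_1\rho=\frac{2C_1L}N<\frac{2\kappa W}N.$$

All terms of the sum are nonnegative, so each class contains a wall with $\sigma_i'<1$. For this wall $\langle a_i,x'\rangle\le b_i$, and hence $\langle a_i,x'-x\rangle\le\varepsilon\rho$. It follows that $\langle u_l,x'-x\rangle\le2\varepsilon\rho$ for every $l$. By (4) and (5),

$$G_N(x')-G_N(x)\ge\tfrac\beta2\|x'-x\|-2C_0\varepsilon\rho,$$

which is positive when $\|x'-x\|\ge\rho/4$. Therefore a minimizer of $G_N$ on the compact set $E_N\cap B(x,\rho)$ lies within $\rho/4$ of $x$. It belongs to $\Sigma_N(\rho/2)$, which proves (b). $\square$

The points $x_N(\lambda)$ depend on the very hyperplanes which are to form the walls. To handle this dependence we use an observation from quantile regression [9]: moving an observation without changing the sign of its residual leaves the minimizer unchanged.

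**Lemma 4.2.** *There is $\gamma_1\ge1$ with the following property. Let $1\le L\le(\log N)/(40\gamma_1)$, and put $p=e^{-\gamma_1L}$, $M=\lceil N^{1/20}\rceil$ and $\delta=N^{-1/10}$. Let $\lambda^1,\dots,\lambda^M$ be deterministic weights with mutual distances at least $\delta$. Then at least $Mp/2$ of them are trapped with probability $1-O(N^{-2})$, uniformly in the choice of the weights.*

*Proof.* Take $N$ large. Put $R=N^{-1/3}$, $z_m=x(\lambda^m)$, $y_m=x_N(\lambda^m)$ and

$$Z_{im}=\big[\langle a_i,z_m\rangle-2R,\ \langle a_i,z_m\rangle+2R\big].$$

Since $E\subset\operatorname{int}S$, both bounds of $(H_2)$ hold on these intervals.

Call $i$ *shared* if two of the intervals $Z_{i1},\dots,Z_{iM}$ meet. This depends only on $a_i$. By Lemma 3.1 the points $z_m$ are at least $c\delta$ apart, so $(H_3)$ gives

$$\mathbb P(i\text{ is shared})\le CM^2R/\delta\le CN^{-2/15}. \tag{7}$$

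*Step 1: a typical event.* With probability $1-O(N^{-2})$ the following hold for all $m$ and $l$.

(i) $\|y_m-z_m\|\le R$.

(ii) No ball $B(x,\rho)$ with $x\in S$ meets more than $10(n+2)$ hyperplanes with shared indices.

(iii) At most $8KNR$ indices satisfy $b_i\in Z_{im}$. At least $c_1NR$ unshared indices of class $l$ satisfy $R<b_i-\langle a_i,z_m\rangle<2R$, where $c_1>0$ is a constant.

For (i), the gradient $Y$ of $\langle\lambda^m,\hat F_N\rangle$ at $z_m$ exists almost surely. It is an average of $N$ bounded, independent, centered vectors. Strong convexity gives $\|y_m-z_m\|\le2K\|Y\|$. By Hoeffding's inequality, (i) fails with probability at most $CM\exp(-cN^{1/3})$.

For (ii), take a $(1/N)$-net of $S$ with at most $CN^n$ points. By (7) and $(H_2)$, the number of shared hyperplanes within $2\rho$ of a given net point is binomial with mean at most $CN^{-2/15}\log N\le N^{-1/10}$. It reaches $10(n+2)$ with probability at most $N^{-n-2}$. A union bound gives (ii).

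For (iii), a given index satisfies the first condition with probability at most $4KR$. By (7) and $(H_2)$, it satisfies the second with probability at least $2c_1R$ for a suitable $c_1$. Chernoff's inequality applies.

*Step 2: conditional independence.* Call $i$ *revealed* if it is shared or if $\Pi_i$ contains some $y_m$, and *hidden* otherwise. Let $\mathcal G$ be the $\sigma$-field generated by:

- all the $\zeta_i$, the set of revealed indices, and their values $b_i$;
- for each hidden $i$, the side on which $b_i$ lies of each of the $3M$ numbers $\langle a_i,y_m\rangle$ and $\langle a_i,z_m\rangle\pm2R$.

We discard the null event that some $b_i$ equals one of the numbers $\langle a_i,z_m\rangle\pm2R$. The second item confines each hidden $b_i$ to an open interval $J_i$. We claim that the $y_m$ are $\mathcal G$-measurable and that, given $\mathcal G$, the hidden $b_i$ are independent, with densities $\varphi(\cdot\,|\zeta_i)$ restricted to $J_i$ and normalized.

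To see this, fix all the $\zeta_i$, a set $I$ containing the shared indices, the values $(b_i)_{i\in I}$, and a pattern of sides for the indices outside $I$. Let $s_{im}=\pm1$ be the sign which the pattern prescribes for $\langle a_i,y_m\rangle-b_i$. In $\langle\lambda^m,\hat F_N\rangle$, replace $|\langle a_i,x\rangle-b_i|$ by $s_{im}\langle a_i,x\rangle$ for all $i\notin I$. Let $\tilde y_m$ be the unique minimizer on $S$ of the modified function. It does not depend on $(b_i)_{i\notin I}$. Let $\tilde J_i$ be the interval which the pattern defines when $y_m$ is replaced by $\tilde y_m$.

Near a point at which the residuals with $i\notin I$ have the strict signs $s_{im}$, the original and modified functions differ by a constant. By convexity, such a point minimizes one function if and only if it minimizes the other. Hence the revealed set is $I$ and the given pattern occurs if and only if

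- every unshared $i\in I$ satisfies $\tilde y_m\in\Pi_i$ for some $m$, and
- $b_i\in\tilde J_i$ for every $i\notin I$.

In that case $y_m=\tilde y_m$. The first condition involves only the fixed data, and the second is a product event. There are finitely many sets $I$ and patterns, so the claim follows.

*Step 3: the probability of a trap.* Let $I_m$ be the set of hidden indices with $b_i\in Z_{im}$. These sets are disjoint and $\mathcal G$-measurable. Under (i) we have $\langle a_i,y_m\rangle\in Z_{im}$ for all $i$ and $m$, so the unshared indices counted in (iii) are hidden. Thus (i) and (iii) imply:

(iv) $|I_m|\le8KNR$, and $I_m$ contains at least $c_1NR$ indices of each class with $b_i>\langle a_i,y_m\rangle$.

Conditions (i), (ii) and (iv) are $\mathcal G$-measurable. We condition on $\mathcal G$ and assume that they hold.

A hyperplane meeting $B(y_m,\rho)$ has $b_i\in Z_{im}$. So either $i\in I_m$, or $i$ is shared, or $\Pi_i$ passes through $y_m$. By (ii) and Lemma 3.2, the last two cases account for at most $10(n+2)+n=n_0$ hyperplanes.

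For $i\in I_m$, the interval $J_i$ runs from $\langle a_i,y_m\rangle$ to an endpoint of $Z_{im}$. Its length lies in $[R,3R]$, so the conditional density of $b_i$ on it lies in $[1/(3K^2R),\,K^2/R]$.

Choose $W$ indices of each class among those in (iv). Require that they give walls at $y_m$, and that all other hyperplanes indexed by $I_m$ miss $B(y_m,\rho)$. This makes $\lambda^m$ trapped. Different choices give disjoint events. Using $\binom sW\ge(s/W)^W$, their union has conditional probability at least

$$\Big(\frac{c_1NR}W\Big)^{nW}\Big(\frac{\varepsilon\rho}{3K^2R}\Big)^{nW}\Big(1-\frac{K^2\rho}R\Big)^{8KNR}\ \ge\ \Big(\frac{2c_1\varepsilon L}{3K^2W}\Big)^{nW}e^{-32K^3L}.$$

Since $W\le CL$, this is at least $e^{-\gamma_1L}$ for a constant $\gamma_1\ge1$.

For different $m$ these unions involve disjoint sets of hidden variables, so they are conditionally independent. Since $Mp\ge N^{1/40}$, fewer than $Mp/2$ of them occur with conditional probability at most $\exp(-N^{1/40}/8)$. $\square$

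*Proof of Theorem 4.1.* Put $c_0=1/(40\gamma_1)$. Choose a closed $k$-dimensional ball $V\subset V_0$ centered at $\lambda^*$ with $x(V)\subset\operatorname{int}U$. Let $V'$ be the concentric ball of half the radius, and let $\tau$ be a unit vector parallel to $\Delta^*$. Let $T_N$ be the set of trapped weights in $V$.

Since $M\delta\to0$, for large $N$ and $\lambda\in V'$ the weights $\lambda+m\delta\tau$, $1\le m\le M$, lie in $V$. By Lemma 4.2, Fubini's theorem and Markov's inequality, the following holds with probability $1-O(N^{-2})$: for a set of $\lambda$ filling at least half of $V'$, at least $Mp/2$ of these weights are trapped. On this event,

$$M\operatorname{vol}_k(T_N)\ge\int_{V'}\sum_{m=1}^M\mathbf 1_{T_N}(\lambda+m\delta\tau)\,d\lambda\ge\frac{Mp}4\operatorname{vol}_k(V').$$

By the Borel-Cantelli lemma, this inequality holds almost surely for all large $N$.

Take a maximal subset of $T_N$ with mutual distances greater than $C_2\rho$. The balls of radius $C_2\rho$ around its points cover $T_N$, so it has at least $cp\rho^{-k}$ points. By Lemma 4.1(a), their images under $x_N$ are more than $\rho$ apart. By Lemma 4.1(b), we obtain as many points of $\Sigma_N(\rho/2)$ with mutual distances at least $\rho/2=L/N$. These points lie in $U$ for large $N$. Finally,

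$$p\rho^{-k}\ge2^{-k}e^{-(\gamma_1+k)L}N^k,$$

so we may take $\gamma=\gamma_1+k$. $\square$

**Corollary 4.1.** *Suppose that the weights with positive components are rough, and that (3) holds for a dense set of them. Let $\rho_N>0$ be deterministic, with $N\rho_N/\log N\to0$. Then, almost surely,*

$$\mathbb H(\Sigma_N,E)\to0,\qquad\mathbb H(\Sigma_N(\rho_N),E)\to0,$$

*and $cN^{r-1}\le\nu_N(S,1/N)\le CN^{r-1}$ for all large $N$.*

*In case $(D)$ with $r\le n$, the hypothesis on (3) is satisfied by $F^0(x,\xi)+\langle v,x\rangle$ for Lebesgue-almost every $v\in\mathbb R^n$.*

*Proof.* Apply Theorem 4.1 with $L_N=\max(1,N\rho_N)$ to a countable dense set of weights and to countably many neighborhoods. Almost surely, the distance from $x$ to $\Sigma_N(\rho_N)$ tends to zero for $x$ in a dense subset of $E$. These distance functions are $1$-Lipschitz, so the convergence is uniform on $E$. On the other hand, $\Sigma_N(\rho_N)\subset\Sigma_N\subset E_N$, and $\mathbb H(E_N,E)\to0$ by Lemma 3.2.

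The lower bound on $\nu_N$ is Theorem 4.1 with $L_N=1$ and $k=r-1$. The upper bound holds because $E_N$ is a $\Lambda$-Lipschitz image of $\Delta$.

For the last assertion, fix a countable dense set of weights with positive components. At each of them, (3) fails only for $v$ in an affine subspace of dimension $r-1<n$. $\square$

We now show that the order $\log N/N$ cannot be increased.

**Theorem 4.2.** *If $x^*\in E$ is not stationary, there are a neighborhood $U$ of $x^*$ and a constant $C^*$ such that, almost surely for all large $N$,*

$$\Sigma_N(C^*\log N/N)\cap U=\emptyset.$$

*Consequently, if $N\rho_N/\log N\to\infty$, then almost surely every cluster point of every sequence of points of $\Sigma_N(\rho_N)$, $N\geq1$, is stationary.*

The proof rests on an estimate for the increments of $A_N$.

**Lemma 4.3.** *For each $\theta\in(0,1)$ there is $C_\theta$ such that, with $\rho=C_\theta\log N/N$, almost surely for all large $N$,*

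$$\big\|A_N(x',\sigma')-A_N(x,\sigma)-A(x')+A(x)\big\|\le\theta\rho \tag{8}$$

*for all $x,x'\in S$ with $\|x'-x\|\le\rho$ and all admissible $\sigma,\sigma'$.*

*Proof.* Take an $N^{-2}$-net $\Gamma\subset S$ with at most $CN^{2n}$ points. Almost surely no $\Pi_i$ contains a point $z\in\Gamma$. Then (1) defines a single matrix $A_N(z)$, whose mean is $A(z)$.

The number of hyperplanes within $N^{-2}$ of $z$ is binomial with mean at most $2K/N$. So, with probability $1-O(N^{-2})$, it is less than $2n+2$ for all $z\in\Gamma$. On that event, moving $x,x'$ to their nearest net points changes the left side of (8) by $O(1/N)=o(\rho)$.

Let $z,z'\in\Gamma$ with $\|z'-z\|\le2\rho$. The matrix $A_N(z')-A_N(z)$ is an average of $N$ bounded independent terms. The $i$-th term is $O(\rho)$ unless $\Pi_i$ separates $z$ from $z'$, which has probability at most $2K\rho$. Its entries therefore have variance $O(\rho)$. By Bernstein's inequality, the average deviates from its mean by more than $\theta\rho/2$ with probability at most $C\exp(-c\theta^2N\rho)$.

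For large $C_\theta$, the sum of these probabilities over the at most $CN^{4n}$ pairs is $O(N^{-2})$. The Borel-Cantelli lemma concludes the proof. $\square$

*Proof of Theorem 4.2.* Write $x^*=x(\lambda^*)$, and choose $\mu\in\Delta$ with $\langle\nabla G(x^*),d(\mu)\rangle<0$. Let $\theta\in(0,1)$, and take $\rho$ from Lemma 4.3. The constants in $O(\cdot)$ below do not depend on $\theta$ or $N$. We take $U$ small depending on $\theta$, and then $N$ large.

Let $x=x_N(\lambda)\in U$. By Lemmas 3.1 and 3.2, $\lambda=\lambda^*+O(\theta)$. Put

$$t=\frac\rho{2\Lambda},\qquad\lambda'=\lambda+t(\mu-\lambda),\qquad x'=x_N(\lambda'),$$

so that $\|x'-x\|\le\rho$. Certificates $A,A'$ of $\lambda,\lambda'$ satisfy

$$0=A'\lambda'-A\lambda=(A'-A)\lambda+tA'(\mu-\lambda).$$

By (8) and the continuity of the Hessians of $g$, the first term is $Q(x'-x)+O(\theta t)$. By Lemma 3.2, the second is $tA(x^*)\mu+O(\theta t)$. Hence $x'-x=t\,d(\mu)+O(\theta t)$, and Lemma 3.2 gives

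$$G_N(x')-G_N(x)=t\,\langle\nabla G(x^*),d(\mu)\rangle+O(\theta t).$$

For a small fixed $\theta$ this is negative, so $x\notin\Sigma_N(\rho)$.

For the last assertion, note that all cluster points lie in $E$, and that countably many of the neighborhoods $U$ cover the non-stationary points. $\square$

**Remark 4.1.** If $q\equiv0$, the uniform law of large numbers for the Hessians gives (8) for all $\rho>0$ simultaneously. The same proof then shows that all cluster points of local solutions are stationary. So the phenomenon of Theorem 4.1 is due to the recourse term, although that term may have arbitrarily small fixed coefficients.

## 5. Results in the outcome space $\mathbb R^r$

In this section we consider case $(O)$. We call a point a *cluster point of local solutions* if it is the limit, along a subsequence of sample sizes, of points of $\Sigma_N$.

**Theorem 5.1.** *For $\lambda^*\in\Delta$ write $x^*=x(\lambda^*)$, $y^*=g(x^*)$ and $J_0=\{j:\lambda_j^*=0\}$.*

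*(a) Almost surely, the following holds for every $\lambda^*$. If $x^*$ is a cluster point of local solutions and $\partial_jf\ge0$ near $y^*$ for all $j\in J_0$, then $\nabla G(x^*)=0$. In particular this applies when $J_0=\emptyset$.*

*(b) Condition (3) holds if and only if $\partial_jf(y^*)<0$ for some $j\in J_0$. If it holds, and $\lambda^*$ is rough with at least two positive components, then $x^*$ is almost surely a limit of local solutions.*

*Proof.* (a) We work on the event of Lemma 3.2. Suppose that $z_N=x_N(\lambda^N)\in\Sigma_N$ tends to $x^*$ along a subsequence. By Lemmas 3.1 and 3.2, $\lambda^N\to\lambda^*$. By the hypothesis on $J_0$, there are $t>0$ and an open box around $y^*$ on which

$$f_N(y)=f(y)+t\langle\lambda^N,y\rangle$$

is nondecreasing in every coordinate for all large $N$. Fix such an $N$, large enough that $\hat F_N(z_N)$ lies in the box.

For $x\in S$, let $x'$ minimize $\sum_j\hat F_N^j$ on $\{u\in S:\hat F_N(u)\le\hat F_N(x)\}$. Then $x'\in E_N$. As $x\to z_N$, we have

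$$\langle\lambda^N,\hat F_N(x')\rangle\le\langle\lambda^N,\hat F_N(x)\rangle\longrightarrow\min_S\,\langle\lambda^N,\hat F_N\rangle,$$

so $x'\to z_N$ by strong convexity. Hence, for $x$ near $z_N$,

$$f_N(\hat F_N(x))\ge f_N(\hat F_N(x'))\ge f_N(\hat F_N(z_N)).$$

The first inequality is monotonicity. The second holds because $z_N$ is a local solution and minimizes $\langle\lambda^N,\hat F_N\rangle$.

Thus $z_N$ is an unconstrained local minimizer of $\Phi_N=G_N+t\langle\lambda^N,\hat F_N\rangle$. Put $\Phi=G+t\langle\lambda^*,g\rangle$. Then $\|\nabla\Phi(z_N)\|$ is at most the Lipschitz constant of $\Phi_N-\Phi$ on $S_0$, which tends to zero by Lemma 3.2. Since $A(x^*)\lambda^*=0$, we obtain $\nabla G(x^*)=\nabla\Phi(x^*)=0$.

(b) We have $\nabla G(x^*)=A(x^*)\nabla f(y^*)$ and $\ker A(x^*)=\mathbb R\lambda^*$. So (3) fails exactly when $\nabla f(y^*)+t\lambda^*\ge0$ for some real $t$. This happens exactly when $\partial_jf(y^*)\ge0$ for all $j\in J_0$. The last assertion follows from Theorem 4.1. $\square$

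**Corollary 5.1.** *In case $(O)$ with $r=2$, almost surely every cluster point of local solutions is stationary.*

*Proof.* Points with $\nabla G(x^*)=0$ are stationary. By Theorem 5.1(a) and symmetry, it remains to treat $\lambda^*=(1,0)$ with $\partial_2f(y^*)\le0$. In this case $\nabla g^1(x^*)=0$, so for every $\mu\in\Delta$,

$$\langle\nabla G(x^*),d(\mu)\rangle=-\mu_2\,\partial_2f(y^*)\,\big\langle\nabla g^2(x^*),Q^{-1}\nabla g^2(x^*)\big\rangle\ge0.\qquad\square$$

## 6. An illustrative example

Let $S=B(0,3)\subset\mathbb R^2$. Let $a$ be uniform on the unit circle, and let $b$ be an independent standard normal variable. Consider

$$F^j(x,\xi)=\tfrac12\|x-v_j\|^2+|\langle a,x\rangle-b|,\qquad v_1=(-1,0),\quad v_2=(1,0),\quad v_3=(2,1).$$

The function $\psi(x)=\frac12\|x\|^2+\mathbb E|\langle a,x\rangle-b|$ is radial and strongly convex with modulus one, and $\nabla g^j=\nabla\psi-v_j$. Hence $\nabla\psi(x(\lambda))=\sum_j\lambda_jv_j$ and $\|x(\lambda)\|\le\sqrt5$. Since the $v_j$ are affinely independent, $(H_1)$–$(H_4)$ hold both for the first two objectives and for all three. Every weight is rough.

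**Decision space.** For the objectives $F^1,F^2$, the true Pareto set is a segment $P=[-t_0,t_0]\times\{0\}$ with $t_0>0$. Take $F^0(x)=x_1+x_2$. The true problem is a linear program on a segment, and its only stationary point is $(-t_0,0)$.

On $P$ the gradients $\nabla g^1,\nabla g^2$ are horizontal, while $\nabla G=(1,1)$. So (3) holds everywhere on $P$. By Corollary 4.1, almost surely the SAA-N problem has at least $cN$ local solutions for large $N$, and $\mathbb H(\Sigma_N,P)\to0$. Together with Theorem 4.2, this gives, almost surely and in the Hausdorff-Pompeiu distance,

$$\Sigma_N(\rho_N)\longrightarrow\begin{cases}P&\text{if }N\rho_N/\log N\to0,\\ \{(-t_0,0)\}&\text{if }N\rho_N/\log N\to\infty.\end{cases}$$

**Outcome space.** Now use all three objectives and take $f(y)=-y_3$. This asks for the largest value of one objective over the Pareto set, one of the motivating problems of [2].

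The face $\lambda_3=0$ of the Pareto set is again $P$. On it $\nabla\psi=(s,0)$ with $|s|\le1$, so $\nabla G=(2-s,1)$. Hence no point of $P$ other than $(-t_0,0)$ is stationary. But $\partial_3f<0$, so Theorem 5.1(b) applies to a dense subset of $P$. Almost surely, every point of $P$ is therefore a limit of SAA-N local solutions. Thus Corollary 5.1 does not extend to three objectives.

## References

[1] H. P. Benson, *Optimization over the efficient set*, J. Math. Anal. Appl., **98**, 562-580, 1984.

[2] H. Bonnel and J. Collonge, *Stochastic optimization over a Pareto set associated with a stochastic multi-objective optimization problem*, J. Optim. Theory Appl., **162**, 405-427, 2014.

[3] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[4] D. Davis and D. Drusvyatskiy, *Graphical convergence of subgradients in nonconvex optimization and learning*, Math. Oper. Res., **47**, 209-231, 2022.

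[5] M. Ehrgott, *Multicriteria Optimization*, Springer, 2000.

[6] P. Erdős and A. Rényi, *On a new law of large numbers*, J. Analyse Math., **23**, 103-111, 1970.

[7] J. Fliege and H. Xu, *Stochastic multiobjective optimization: sample average approximation and applications*, J. Optim. Theory Appl., **151**, 135-162, 2011.

[8] N. Hamada, K. Hayano, S. Ichiki, Y. Kabata and H. Teramoto, *Topology of Pareto sets of strongly convex problems*, SIAM J. Optim., **30**, 2659-2686, 2020.

[9] R. Koenker and G. Bassett, *Regression quantiles*, Econometrica, **46**, 33-50, 1978.

[10] Y. Li, L. Wang and X. Chen, *An adaptive projected-gradient algorithm for sample-average approximations of stochastic multi-objective optimization*, arXiv:2609.02722, 2026.

[11] J. Philip, *Algorithms for the vector maximization problem*, Math. Program., **2**, 207-229, 1972.

[12] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

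[13] A. Roy, G. So and Y.-A. Ma, *Optimization on Pareto sets: on a theory of multi-objective optimization*, arXiv:2308.02145, 2023.

[14] A. Shapiro, D. Dentcheva and A. Ruszczyński, *Lectures on Stochastic Programming: Modeling and Theory*, MPS/SIAM Ser. Optim., 2009.

[15] L. Tian and J. O. Royset, *Failure of uniform laws of large numbers for subdifferentials and beyond*, arXiv:2511.16568, version of March 2026.

[16] P. Wang, M. Díaz and L. Jiang, *Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization*, arXiv:2611.01384, 2026.

[17] H. Xu and J. J. Ye, *Approximating stationary points of stochastic mathematical programs with equilibrium constraints via sample averaging*, Set-Valued Var. Anal., **19**, 283-309, 2011.

[18] Y. Yamamoto, *Optimization over the efficient set: overview*, J. Global Optim., **22**, 285-317, 2002.
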